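\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\za}{z_{\alpha/2}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Limits on Shortening the Wald Interval for the Sample Local Average Treatment Effect When Compliers Are Few}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wald interval and the Fieller--Anderson--Rubin (FAR) set for the sample local average treatment effect are built from two differences in means. We determine how much can be gained by using all of the data when compliers are few. We consider completely randomized experiments without covariates and require asymptotic randomization-based coverage under heterogeneous effects. Performance is measured on independently drawn units that satisfy a Lindeberg condition. Always-takers and never-takers have limiting fractions $p$ and $1-p$, and compliers account for a vanishing share of the units and of the variance. Under non-degeneracy conditions we find the exact one-sided power envelope. With a weak instrument the FAR test falls short of it even for normal outcomes. When the first-stage $F$ statistic diverges, no equal-tailed interval has a median width below $\sqrt{\rho}/(1+\rho)$ times that of the Wald interval, where $\rho=\min(p,1-p)>0$, and this constant is sharp. Under an overlap condition the sharp constant is $1/2$. We also give a valid closed-form two-stage procedure based on one-sided winsorization. With $t_2$ errors and $n^{\beta}$ compliers, $1/2<\beta<1$, it reduces the Wald width by the factor $\sqrt{\beta}$, the best possible for an equal-tailed interval.
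\end{abstract}

\section{Introduction}
In many encouragement experiments, the assignment changes the behavior of only a small fraction of the participants. The others take the treatment, or refuse it, whatever they are told. These non-compliers contribute nothing to the local average treatment effect (LATE) of \cite{air}, but they produce nearly all of the noise in its estimate. One would like to remove some of this noise without assuming anything about who the compliers are.

For the sample LATE, \cite{liding} and \cite{kang} justify the FAR confidence set \citep{ar,fieller} by randomization alone, and \cite{aronow} give a version that is also exact under constant effects. \cite{zjz} prove its validity under a condition that involves no moment of order higher than two. They then shorten it by switching to the Wald interval after a first-stage test. In the super-population setting, \cite{lee22,lee23} let the critical value of the $t$-ratio depend on the first-stage $F$ statistic, and the intervals of the latter paper are often shorter than the FAR set. All of these 95\% intervals approach the Wald interval as $F$ grows. There is a reason to expect little more: in the Gaussian linear model with one instrument the FAR test is uniformly most powerful unbiased \citep{moreira}, even if the sign of the first stage is known \citep{aa}. Rank tests can do better with heavy tails, but they rely on constant effects \citep{ir05}.

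The absence of defiers, however, implies more than the sign of the first stage. It implies one inequality for every value of the outcome, because the outcome densities of the compliers cannot be negative \citep{bp,ir97}. These inequalities have been used in point estimation \citep{ir97,cheng} and in testing instrument validity \citep{kitagawa}. Our starting point is that all of them are close to binding when compliers are few.

We first derive the one-sided power envelope over all tests that are valid under the condition of \cite{zjz}. We then bound the length of every valid interval when $F$ diverges. If the smaller non-complier group has limiting fraction $\rho>0$, the median width of the Wald interval can be reduced by at most the factor $\sqrt{\rho}/(1+\rho)$ among equal-tailed intervals, and an example with three outcome values comes arbitrarily close. We also find the sharp constant for mean length without the equal-tail requirement. Finally, we give a two-stage procedure that needs no knowledge of the population and attains the optimal width in a class of heavy-tailed problems. The efficiency results concern complete randomization without covariates, and independently drawn units among which compliers have a vanishing share of the count and of the variance.

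Several of our tools are classical. Bounding one-sided intervals by the distance to a convex null hypothesis follows \cite{cailow} and \cite{ak}, and \cite{ketz} use sign restrictions on nuisance parameters to shorten intervals. The passage from power to mean length is due to \cite{pratt}. One-sided truncation has been used to obtain confidence bounds for heavy-tailed means \citep{thomas}. To our knowledge, the envelope for the LATE, the sharp constants and the procedure are new.

Section 2 defines the estimand and the coverage requirement. Section 3 describes the populations on which procedures are compared. Section 4 gives the power envelope and Section 5 the sharp constants. Section 6 presents the two-stage procedure, and Section 7 applies it in two examples. Section 8 discusses the scope of the results.

\section{The Sample LATE and Valid Inference}

Of $n$ units, $n_1$ are chosen at random for assignment to treatment ($Z_i=1$), and the other $n_0$ are assigned to control. Write $f_z=n_z/n$ and $N=n_1n_0/n$. Under assignment $z$, unit $i$ receives treatment $W_i(z)\in\{0,1\}$ and has outcome $Y_i(z)$. We observe $Z_i$, $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$. Unit $i$ is a complier if $W_i(1)>W_i(0)$.

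\begin{assumption}\label{assu}
There is at least one complier, $W_i(1)\geq W_i(0)$ for all $i$, and $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$.
\end{assumption}

For any quantity $Q$ with potential values $Q_i(z)$, let $\overline Q(z)$ and $\mathbb{S}^2_{Q(z)}$ be their finite population mean and variance, and let $\tau_Q=\overline Q(1)-\overline Q(0)$. Let $\htau_Q$ be the observed difference in means, and let $V_Q=S^2_{Q(1)}/n_1+S^2_{Q(0)}/n_0$, where $S^2_{Q(z)}$ is the sample variance in arm $z$. The variance of $\htau_Q$ is
\[
\mathbb{V}_Q=\mathbb{V}_Q^+-\mathbb{S}^2_{Q(1)-Q(0)}/n,\qquad\text{where } \mathbb{V}_Q^+=\mathbb{S}^2_{Q(1)}/n_1+\mathbb{S}^2_{Q(0)}/n_0 .
\]
The sample LATE is $\tau=\tau_Y/\tau_W$. The adjusted outcome $A=Y-\tau W$ has $\tau_A=0$. The following is Condition 2 of \cite{zjz}.

\begin{condition}\label{reg}
(1) $n_1/n$ has a limit in $(0,1)$; (2) $\limsup n\mathbb{V}_A<\infty$; (3) $\max_{i,z}\{A_i(z)-\overline A(z)\}^2/\{\min(n_1,n_0)^2\mathbb{V}_A\}\to0$.
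\end{condition}

Part (1) is assumed throughout. A sequence of finite populations is \emph{regular} if it satisfies Assumption~\ref{assu} and Condition~\ref{reg}. Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. An upper limit $U$, a lower limit $L$, or an interval $I$ is \emph{valid} if, along every regular sequence,
\[
\limsup\Pr(U<\tau)\leq\frac{\alpha}{2},\quad \limsup\Pr(L>\tau)\leq\frac{\alpha}{2},\quad\text{or}\quad\limsup\Pr(\tau\notin I)\leq\alpha,
\]
respectively. A pair of valid limits forms an equal-tailed interval. A test of $H_0:\tau\geq b_n$ is valid if $\limsup\Pr(\text{reject})1\{\tau\geq b_n\}\leq\alpha/2$ along every regular sequence. Procedures may depend on $n$ and on the data in any measurable way.

\subsection{Existing Procedures}
With $\htau_{Wald}=\htau_Y/\htau_W$, let $\widehat A_i$ be $Y_i-\htau_{Wald}W_i$ minus its mean over all units. The Wald interval is $\htau_{Wald}\pm\za\sqrt{V_{\widehat A}}/|\htau_W|$. The upper FAR limit is
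\[
U_{FAR}=\sup\left\{b:\htau_{Y-bW}\geq-\za\sqrt{V_{Y-bW}}\right\}.
\]
Here and below, the corresponding lower limit is minus the upper limit computed from $-Y$. When $\htau_W>\za\sqrt{V_W}$, the two FAR limits are the endpoints of the FAR set. The procedure of \cite{zjz} reports the Wald interval if a first-stage test rejects $\tau_W\leq p_+$, for a fixed $p_+>0$, and the FAR set otherwise.

\subsection{One-sided Modifications of the Outcome}
Call a function $D(w,y)$ an \emph{upward modification} if $D(1,y)\geq0\geq D(0,y)$ for all $y$. A non-complier has the same value of $D(W,Y)$ under both assignments, while a complier moves from $W=0$ to $W=1$. Therefore
\begin{equation}\label{key}
\tau_D\geq0
\end{equation}
in every population that satisfies Assumption~\ref{assu}. The sample LATE of $Y+D$ is thus an upper bound on $\tau$. The bound is useful if $D$ removes much of the variance of the non-compliers and hardly affects the compliers.

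\section{Populations with Few Compliers}

To compare valid procedures, we draw the $n$ units independently from a law $\mathcal P_n$ and then randomize. The estimand remains the sample LATE of the drawn units. Probabilities ``under $\mathcal P_n$'' refer to both steps.

Let $P^{(z)}$ be the law of $(W(z),Y(z))$, and define
\[
P=f_1P^{(1)}+f_0P^{(0)},\qquad g=d(P^{(1)}-P^{(0)})/dP .
\]
Then $P^{(1)}=(1+f_0g)P$ and $P^{(0)}=(1-f_1g)P$. The symbols $\E$, $\Var$, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(P)$, and the index $n$ is usually suppressed. The probability of being a complier is $q=\ip{g}{W}$. The function $|g|/q$ is the density of the compliers' treated outcome on $\{W=1\}$ and of their untreated outcome on $\{W=0\}$. In particular, $g$ lies in the closed convex cone
\[
\K=\{k\in L^2(P):\ \E k=0,\ k\geq0\text{ on }\{W=1\},\ k\leq0\text{ on }\{W=0\}\}.
\]
We use a version of $g$ that has these signs everywhere. Define
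\[
h=\sqrt N g,\qquad m=\sqrt N q,\qquad\theta=\ip{g}{Y}/q,\qquad R=Y-\theta W-\E(Y-\theta W).
\]
Thus $\theta$ is the mean complier effect under $\mathcal P_n$, $\ip{h}{W}=m$ and $\ip{h}{R}=0$.

\begin{condition}\label{few}
(1) $\E W\to p\in(0,1)$; (2) $\|R\|\to1$, and $\E[R^2;|R|>\eta\sqrt n]\to0$ for every $\eta>0$; (3) $\E[|g|(1+R^2)]\to0$; (4) either $m\to\infty$, or $\liminf m>0$ and the correlation of $R$ and $W$ is bounded away from $\pm1$.
\end{condition}

Part (2) fixes the unit of measurement and imposes the Lindeberg condition. Part (3) says that compliers have a vanishing share of the units and of the variance, so $p$ and $1-p$ are the limiting fractions of always-takers and never-takers. It also makes $\mathbb{V}_A^+-\mathbb{V}_A$ negligible, so a sharper variance estimator would not shorten the Wald interval to first order.

The first-stage $F$ statistic has noncentrality of about $m^2/\{p(1-p)\}$. Bounded $m$ is the usual weak instrument, and $m$ may grow at any rate $o(\sqrt n)$. Lemma~\ref{two} shows that $m(\tau-\theta)=o_p(1)$, so $\tau$ can replace $\theta$ in all the limit laws below.

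Some results use the following overlap condition, which says that compliers are found at all outcome values.
\begin{condition}\label{overlap}
For some constant $c_0>0$ and all $n$, $|g|\geq c_0q$ holds $P$-almost everywhere.
\end{condition}

\section{The Power Envelope}

Fix $t>0$ and consider $H_0:\tau\geq b$ with $b=\theta+t/m$. Let $B=Y-bW-\E(Y-bW)$, so that $\ip{h}{B}=-t$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and define
\begin{align*}
d&=\min\{\|k-h\|:\ k\in\K,\ \ip{k}{B}\geq0\},\\
\gamma^2&=\min_c\E\left[W(B-c)_+^2+(1-W)(B-c)_-^2\right].
\end{align*}
We have $\gamma=0$ only when no treated outcome exceeds an untreated outcome by more than $b$. For $\lambda>0$ and real $c$, define
\begin{equation}\label{psi}
\psi=\begin{cases}\max(B-c,-h/\lambda)&\text{if }W=1,\\ \min(B-c,-h/\lambda)&\text{if }W=0.\end{cases}
\end{equation}
The first theorem shows that $d$ is the largest attainable noncentrality. It is attained by winsorizing one tail in each treatment-received group, at a level proportional to the complier density.

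\begin{theorem}\label{env}
Suppose that Condition~\ref{few} holds and $\liminf\gamma>0$.\\
(i) (Upper Bound) Under $\mathcal P_n$, every valid test of $H_0$ has power at most $\Phi(d-\za)+o(1)$.\\
(ii) (Attainment) The equations $\E\psi=0$ and $\lambda\ip{\psi}{B}=t$ have a solution $(\lambda,c)$, and any solution gives $d=\lambda\|\psi\|$. Fix $0<\epsilon<\liminf\gamma^2$ and let $\eta_n\to0$ sufficiently slowly. Reject $H_0$ if both values of $W$ are observed, $\max_i|B_i|\leq\eta_n\sqrt n$, and
\[
\htau_\psi<-\za\sqrt{\max(V_\psi,\epsilon/N)} .
\]
This test is valid, and its power under $\mathcal P_n$ is $\Phi(d-\za)+o(1)$.
\end{theorem}

All proofs are in the Supplementary Materials.

The one-sided FAR test has power $\Phi(t/\|B\|-\za)+o(1)$ by Lemma~\ref{clt}. Its noncentrality $t/\|B\|$ is the distance from $h$ to the half-space $\ip{k}{B}\geq0$ with the sign constraints ignored. It equals $d$ if and only if $h+tB/\|B\|^2\in\K$.

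This fails in the simplest model. Let $W$ be Bernoulli$(1/2)$ and $Y$ be independent standard normal under $P$, and let $h=2m(2W-1)$ with $m$ fixed. All types then have standard normal outcomes and $\theta=0$. Since $h$ is bounded and $B$ is not, the FAR test is below the envelope for every $b>0$. For $b=\sqrt{2\pi}$, the equations are solved by $c=0$ and $\lambda=4m/b$. The optimal test replaces negative treated outcomes and positive untreated outcomes by zero, and
\[
d^2=4m^2(1-1/\pi),\qquad t^2/\|B\|^2=4m^2\pi/(\pi+2).
\]
At a given compliance rate, the FAR test needs about 11.6\% more units for the same power.

\section{The Shortest Possible Interval}

Now let $m\to\infty$. Under $\mathcal P_n$, define the \emph{median width} of a pair of limits and the \emph{mean length} of an interval by
\[
w(L,U)=\liminf_{n\to\infty} m\{\mathrm{med}(U)-\mathrm{med}(L)\},\qquad
\ell(I)=\lim_{T\to\infty}\liminf_{n\to\infty}\mathbb{E}\min(m|I|,T).
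\]
The truncation at $T$ discounts rare infinite intervals. By Lemma~\ref{clt}, the Wald interval, the FAR set and the two-stage set of \cite{zjz} all have $w=\ell=2\za$. Define
\[
\rho=\min(p,1-p),\qquad\kappa=\frac{\sqrt\rho}{1+\rho},\qquad e_\alpha=\int_0^\infty\Phi(z_\alpha-x)\,dx=(1-\alpha)z_\alpha+\phi(z_\alpha).
\]
The second theorem determines how far these intervals can be improved.

\begin{theorem}\label{sharp}
Suppose that Condition~\ref{few} holds and $m\to\infty$.\\
(i) (Lower Bound) Every pair of valid limits has $w(L,U)\geq2\za\kappa$. Every valid interval has $\ell(I)\geq2e_\alpha\kappa$.\\
(ii) (Sharpness) For every $p\in(0,1)$ and every sequence $q\to0$ with $m\to\infty$, there are laws $\mathcal P_n$ with three outcome values for which the two bounds in (i) are the infima over valid procedures.\\
(iii) (Overlap) If Condition~\ref{overlap} also holds, then (i) holds with $1/2$ in place of $\kappa$. For every $p$, no larger constant works for all such laws.
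\end{theorem}

The constant $\kappa$ is $0.471$ at $\rho=0.5$, $0.4$ at $\rho=0.25$ and $0.287$ at $\rho=0.1$. Dropping the equal-tail requirement contributes the further factor $e_\alpha/\za$, which is $0.85$ for $\alpha=0.05$. That factor is already present for a single normal mean \citep{pratt}, whereas $\kappa$ comes from the absence of defiers.

A bound exists because a few compliers can be added to the population at any outcome values without being detected. Removing compliers is possible only where there are some. One of the two limits can therefore be far better than its Wald counterpart. The proof shows that both cannot be, by writing $R$ as the difference of two elements of $\K$ with norms at most about $1/(2\kappa)$.

\section{A Two-stage Procedure with Winsorization}

The procedures in Theorem~\ref{env}(ii) and Theorem~\ref{sharp}(ii) are valid along all regular sequences, but they are tuned to a given $\mathcal P_n$. We now give one that is not. For $M>0$, the upward modification
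\[
D_M(w,x)=w(-M-x)_+-(1-w)(x-M)_+
\]
raises treated residuals below $-M$ to $-M$ and lowers untreated residuals above $M$ to $M$. Fix $\epsilon\in(0,1)$ and a sequence $a_n\to\infty$, for example $a_n=\log n$. Let
\[
\widehat m=\sqrt N\htau_W,\qquad\widehat\omega=\min\{1,(\widehat m/a_n-1)_+\},\qquad\widehat M=a_n\widehat m\sqrt{NV_{\widehat A}},
\]
and $\widehat D_i=D_{\widehat M}(W_i,\widehat A_i)$. Define
\[
\widehat U=\begin{cases}
\htau_{Wald}+\left\{\widehat\omega\,\htau_{\widehat D}+\za\sqrt{\max(V_{\widehat A+\widehat\omega\widehat D},\ \epsilon V_{\widehat A})}\right\}\Big/\htau_W,&\text{if }\widehat m>a_n,\\
U_{FAR},&\text{if }\widehat m\leq a_n,
\end{cases}
\]
and let $\widehat L$ be the corresponding lower limit. The weight $\widehat\omega$ introduces the winsorization gradually, so the two branches agree to first order where the first stage is borderline. If $\widehat m>a_n$ and no residual exceeds $\widehat M$ in absolute value, $[\widehat L,\widehat U]$ is the Wald interval.

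The third theorem shows that the procedure is valid under the same condition as the FAR set, and identifies when it is optimal.

\begin{theorem}\label{proc}
(i) (Asymptotic Conservativeness) $\widehat U$ and $\widehat L$ are valid.\\
(ii) (Efficiency) Suppose that Condition~\ref{few} holds, $m/a_n\to\infty$, and the compliers have bounded second moments, that is, $\E[|g|R^2]=O(q)$. Along any subsequence on which $\|R+D_{a_nm}(W,R)\|\to s_U$, we have $s_U\leq1$ and
\[
m(\widehat U-\theta)\stackrel{d}{\to}\mathcal N\left(\za\max(s_U,\sqrt\epsilon),\ s_U^2\right).
\]
The same holds for $m(\theta-\widehat L)$, with $s_L$ defined from $-R$. In particular, $w(\widehat L,\widehat U)\leq2\za$.\\
(iii) (Optimality) Suppose in addition that Condition~\ref{overlap} holds and
\begin{equation}\label{gap}
\E[R^2;\ m/a_n<|R|\leq a_n^2m]\to0.
\end{equation}
Then, along the same subsequence,
\[
s_U^2=1-\lim\E[R^2;(2W-1)R<-m],\qquad s_L^2=1-\lim\E[R^2;(2W-1)R>m].
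\]
If $s_U>0$, every valid upper limit satisfies
\[
\limsup\Pr\{m(U-\theta)\leq t\}\leq\Phi(t/s_U-\za)\quad\text{for all }t\geq0 .
\]
If $s_U^2\geq\epsilon$, then $\widehat U$ attains this bound for all $t\geq0$. The same holds for lower limits.
\end{theorem}

Part (iii) also shows when the existing intervals cannot be improved. Suppose that Conditions~\ref{few} and~\ref{overlap} hold, $m\to\infty$, and $R^2$ is uniformly integrable. Taking $a_n=\sqrt m$ gives $s_U=s_L=1$, so the Wald limits are optimal among all valid limits.

\section{Two Heavy-tailed Examples}\label{sec:ex}

Let $q=n^{\beta-1}$ with $1/2<\beta<1$, so that there are about $n^\beta$ compliers and $m$ is of order $n^{\beta-1/2}$. Take $a_n=\log n$. In both examples the errors $\varepsilon_i$ are independent of the type. Compliers therefore have the same outcome distributions as everyone else, Condition~\ref{overlap} holds, and $|g|=O(q)$.

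We condition the errors on $|\varepsilon_i|\leq n^{1/2}(\log n)^{1/4}$. This changes the law of the whole sample by $o(1)$ in total variation. The scale factors below only serve to meet Conditions~\ref{reg}(2) and~\ref{few}(2), since the Wald interval and $[\widehat L,\widehat U]$ are scale equivariant.

\medskip\noindent\textbf{Student errors.} Let the outcome on receiving treatment $w$ be $\theta w+\varepsilon_i/\sqrt{\log n}$, with $\varepsilon_i\sim t_2$. The second moment of $t_2$ truncated at $x$ is $2\log x+O(1)$. Hence Condition~\ref{few} holds, and for every fixed real $j$,
\begin{equation}\label{body}
\E[R^2;|R|\leq m(\log n)^j]\to2\beta-1 .
\end{equation}
This gives \eqref{gap}. By symmetry each limit removes half of the remaining share $2-2\beta$, so $s_U^2=s_L^2=\beta$. For $\epsilon\leq1/2$, the median width of $[\widehat L,\widehat U]$ is $\sqrt\beta$ times that of the Wald interval, and no valid pair of limits does better.

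\medskip\noindent\textbf{Pareto gains.} Let the outcome be $0$ without treatment and $\varepsilon_i/\sqrt{p\log n}$ with treatment, where $\Pr(\varepsilon_i>x)=x^{-2}$ for $x\geq1$. Condition~\ref{few} and \eqref{body} hold again. The whole tail now lies in $\{W=1,R>0\}$, so $s_U^2=1$ and $s_L^2=2\beta-1$. For $\epsilon\leq2\beta-1$, the procedure attains the optimal ratio $(1+\sqrt{2\beta-1})/2$, which tends to $1/2$ as $\beta$ decreases to $1/2$.

\section{Discussion}
When compliers are few, the two differences in means need not carry all the information about the sample LATE. With a diverging $F$ statistic, overlap and light tails, the limits of \cite{zjz} are optimal. Under the weak moment condition for which they are valid, their width can be reduced by up to one half under overlap, and by up to the factor $\sqrt\rho/(1+\rho)$ without it.

The results are asymptotic, and the convergence in Section~\ref{sec:ex} is logarithmic. We have not studied the choice of $a_n$ and $\epsilon$ in finite samples. The interval $[\widehat L,\widehat U]$ can be empty, with asymptotic probability at most $\alpha$. It remains valid, but may be longer than the Wald interval, if the compliers have much heavier tails than the other units. The lower bounds do not cover a non-vanishing fraction of compliers. Nor do they cover informative covariates, whether these are used in rerandomization or in regression adjustment.

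\newpage
\appendix
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S.\arabic{equation}}
\renewcommand\thelemma{S\arabic{lemma}}
\setcounter{equation}{0}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

Throughout, $C$ denotes constants that do not depend on $n$. We pass freely to subsequences on which bounded quantities converge. Validity applies along subsequences, because a regular subsequence can be completed to a regular sequence. Statements about lower limits follow from those about upper limits on replacing $Y$ by $-Y$.

\section{Lemmas and Their Proofs}

The first lemma is the source of all our coverage statements.
\begin{lemma}\label{design}
Let $\epsilon>0$, and let fixed potential values satisfy $\max_{i,z}|Q_i(z)-\overline Q(z)|=o(\sqrt n)$. Put $v=\max(N\mathbb{V}_Q^+,\epsilon)$ and $\widehat v=\max(NV_Q,\epsilon)$. Then $\widehat v/v\stackrel{p}{\to}1$. If also $\tau_Q\geq0$, then for every $\alpha'\in(0,1/2)$ and every sequence $X_n=o_p(1)$,
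\[
\limsup\Pr\left(\sqrt N\htau_Q+z_{\alpha'}\sqrt{\widehat v}<X_n\right)\leq\alpha'.
\]
\end{lemma}
\textbf{Proof.} We use Theorem 5 and Proposition 3 of \cite{liding}. They assume that $n_1/n$ has a limit in $(0,1)$, that the finite population variances and covariance of the potential values converge, and that the largest deviation from the mean is $o(\sqrt n)$. They conclude that $\sqrt n$ times the centered difference in means converges to a normal law with the limiting variance, and that the sample variances are consistent.

The values $Q_i(z)/\sqrt v$ have bounded variances, so these results apply along subsequences. They give $\widehat v/v\stackrel{p}{\to}1$ and $\sqrt N(\htau_Q-\tau_Q)/\sqrt{\widehat v}\stackrel{d}{\to}\mathcal N(0,\varsigma^2)$, where $\varsigma^2=\lim N\mathbb{V}_Q/v\leq1$. The claim follows because $\widehat v\geq\epsilon$ and $z_{\alpha'}>0$.\hfill$\square$

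\medskip
The next lemma gives the behavior of the statistics under $\mathcal P_n$.
\begin{lemma}\label{clt}
Suppose that Condition~\ref{few} holds. Let $Q=Q_n(W,Y)$ satisfy $|Q|\leq C(1+|R|)$ and $\Var(Q)\to s^2$. Under $\mathcal P_n$,
\[
\sqrt N\htau_Q-\ip{h}{Q}\stackrel{d}{\to}\mathcal N(0,s^2),\qquad NV_Q\stackrel{p}{\to}s^2 .
\]
Suppose further that $m\to\infty$, $\epsilon\geq0$, and $Q=R+D$ with $\ip{h}{D}\to0$. Then the limit
\begin{equation}\label{UD}
U_D=\sup\left\{b:\htau_{Y+D-bW}\geq-\za\sqrt{\max(V_{Y+D-bW},\epsilon/N)}\right\}
\end{equation}
satisfies $m(U_D-\theta)=\sqrt N\htau_Q+\za\max(s,\sqrt\epsilon)+o_p(1)$. The upper Wald limit has the same expansion as $U_{FAR}$, which is the case $D=0$, $\epsilon=0$.
\end{lemma}
\textbf{Proof.} Given the assignment, the observations in arm $z$ are independent with law $P^{(z)}\leq P/f_z$, and $\sqrt N\htau_Q$ has mean $\ip{h}{Q}$. By Condition~\ref{few}(3), the first two moments of $Q$ under $P^{(z)}$ and under $P$ differ by $o(1)$. Since $N/n_1+N/n_0=1$, the Lindeberg--Feller theorem gives the first claim.

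For the second claim, truncate $Q$ at $\eta_n\sqrt n$, with $\eta_n\to0$ slowly. By Condition~\ref{few}(2), this changes the average of $Q_i^2$ in each arm by $o_p(1)$. The truncated average has variance $O(\eta_n^2)$.

Now put $b=\theta+t/m$. We have $\sqrt N\htau_W/m\stackrel{p}{\to}1$, and the map $Q\mapsto\sqrt{NV_Q}$ is a seminorm with $NV_W\leq1$. Hence the inequality in \eqref{UD} reads
\[
\sqrt N\htau_Q+\za\max(s,\sqrt\epsilon)-t+(1+|t|)o_p(1)\geq0,
\]
uniformly in $t$. This gives the expansion. For the Wald limit, use $\htau_{Wald}-\theta=\htau_R/\htau_W$ and the same seminorm bound.\hfill$\square$

\medskip
The next lemma turns a perturbation inside $\K$ into a family of regular finite populations.
\begin{lemma}\label{two}
Suppose that Condition~\ref{few} holds. Let $\delta=\delta_n$ satisfy $h+\delta\in\K$, $|\delta|\leq C(1+|R|)$ and $\liminf\ip{h+\delta}{W}>0$. There are laws $\mathcal P_n'$, equal to $\mathcal P_n$ if $\delta=0$, with the following properties.\\
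(a) Under $\mathcal P_n'$, $\sqrt N\tau_W=m+\ip{\delta}{W}+o_p(1)$ and $\sqrt N\tau_W(\tau-\theta)=\ip{\delta}{R}+o_p(1)$.\\
(b) The asymptotic error bound of every valid procedure also holds under $\mathcal P_n'$.\\
(c) If a test has rejection probability at most $\alpha'+o(1)$ under $\mathcal P_n'$, then its rejection probability under $\mathcal P_n$ is at most $\Phi(\|\delta\|-z_{\alpha'})+o(1)$.
\end{lemma}
\textbf{Proof.} Let $\Omega=\{|g|\leq\eta_n,\ |R|\leq\eta_n\sqrt n\}$. By Condition~\ref{few}(2) and (3), we can let $\eta_n\to0$ so slowly that
\[
\eta_n\sqrt n\to\infty,\qquad\E[1+R^2;\Omega^c]\to0,\qquad nP(|R|>\eta_n\sqrt n)\to0.
\]
Since $\E\delta=0$, the number $x=\E[\delta;\Omega]$ is $o(1)$. Let $\Omega'=\Omega\cap\{W=1\}$ if $x<0$, and $\Omega'=\Omega\cap\{W=0\}$ otherwise. Put $\widetilde\delta=\delta1_\Omega-x1_{\Omega'}/P(\Omega')$. Then $h+\widetilde\delta\in\K$, $\|\widetilde\delta-\delta\|\to0$ and $\sup|\widetilde\delta|=o(\sqrt n)$.

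Let $g'=g+\widetilde\delta/\sqrt N$. This function equals $g$ outside $\Omega$ and is uniformly $o(1)$ on $\Omega$. Hence $1+f_0g'\geq0$ and $1-f_1g'\geq0$ for large $n$, and $\E[|g'|(1+R^2)]\to0$. Define $\mathcal P_n'$ as follows. Always-takers have the measure $(1-f_1g')P$ restricted to $\{W=1\}$. Never-takers have the measure $(1+f_0g')P$ restricted to $\{W=0\}$. Compliers have mass $q'=\E g'_+=\E g'_-$, and their treated and untreated outcomes have laws $g'_+P/q'$ and $g'_-P/q'$, coupled in any way. The masses sum to one, and the two arms have laws $(1+f_0g')P$ and $(1-f_1g')P$.

(a) For $Q=W$ or $Q=R$, the variable $\sqrt N\tau_Q$ has mean $\ip{h+\widetilde\delta}{Q}$. Only compliers contribute to it, so its variance is at most $2(N/n)\E[|g'|Q^2]\to0$. Finally, $\tau_R=\tau_W(\tau-\theta)$.

(b) By (a), with probability tending to one there is a complier and $\Delta=\tau-\theta$ satisfies $|\Delta|\leq C$. If $m\to\infty$, then $\Delta=o_p(1)$. Up to an additive constant, $A=R-\Delta W$. By the truncation argument in Lemma~\ref{clt}, the finite population covariance matrix of $(R(z),W(z))$ is within $o_p(1)$ of the covariance matrix of $(R,W)$ under $P$. The covariance matrix of the unit-level differences is $o_p(1)$ by Markov's inequality. Hence
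\[
N\mathbb{V}_A=\|R\|^2-2\Delta\ip{R}{W}+\Delta^2\Var(W)+o_p(1).
\]
By Condition~\ref{few}(4), this is bounded and bounded away from zero with probability tending to one.

Thus, with probability tending to one, the population belongs to the set $\mathcal G_n$ of those that satisfy Assumption~\ref{assu}, $C^{-1}\leq n\mathbb{V}_A\leq C$, and $\max_{i,z}|A_i(z)-\overline A(z)|\leq2\eta_n\sqrt n+C$. Every sequence chosen from the sets $\mathcal G_n$ is regular. Choosing a nearly worst member for each $n$ shows that the error bound holds uniformly on $\mathcal G_n$. Averaging over populations proves (b).

(c) Given the assignment, the likelihood ratio of the data is $\prod_i\{1+u_{Z_i}(W_i,Y_i)\}$, where
\[
u_1=\frac{f_0\widetilde\delta}{\sqrt N(1+f_0g)},\qquad u_0=-\frac{f_1\widetilde\delta}{\sqrt N(1-f_1g)}
\]
on $\Omega$, and $u_1=u_0=0$ elsewhere. Under $\mathcal P_n$, these terms are independent, centered and uniformly $o(1)$. Since $n_1f_0^2+n_0f_1^2=N$, their variances sum to $\|\delta\|^2+o(1)$. Along a subsequence on which $\|\delta\|\to r$, a second-order expansion shows that the log likelihood ratio converges to $\mathcal N(-r^2/2,r^2)$. By Le Cam's third lemma it converges to $\mathcal N(r^2/2,r^2)$ under $\mathcal P_n'$. The Neyman--Pearson lemma gives (c). When $r=0$, the total variation distance tends to zero and (c) is immediate.\hfill$\square$

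\medskip
The next two lemmas concern the geometry of $\K$. Let $\Pi$ be the projection onto $\K$ in $L^2(P)$, and let $p_n=\E W$ and $\rho_n=\min(p_n,1-p_n)>0$.
\begin{lemma}\label{proj}
Let $G\in L^2(P)$.\\
(a) $\Pi G=W(G-c)_+-(1-W)(G-c)_-$, where $c$ makes the mean zero. Moreover,
\[
\ip{\Pi G}{G}=\|\Pi G\|^2=\min_{c'}\E[W(G-c')_+^2+(1-W)(G-c')_-^2].
\]
(b) Let $k\in\K$. If $\psi=W\max(G-c,-k)+(1-W)\min(G-c,-k)$ has mean zero, then $\psi$ lies between $0$ and $G-c$, and $|c|\leq\E|G|/\rho_n$. With $k=0$, this applies to $\Pi G$.
\end{lemma}
\textbf{Proof.} (a) The mean of the stated function is continuous in $c$ and runs from $+\infty$ to $-\infty$, so a root exists. Call the resulting element of $\K$ by $k_0$. The function $G-c-k_0$ is non-positive on $\{W=1\}$, non-negative on $\{W=0\}$, and zero where $k_0\neq0$. Hence $\ip{G-k_0}{k}\leq0$ for all $k\in\K$, with equality at $k=k_0$. This characterizes the projection. The equation for $c$ is the first-order condition of the convex minimization problem.

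(b) The first claim follows from the signs of $k$. If $c\leq0$, then $\psi\geq|c|W-|G|$, so $|c|p_n\leq\E|G|$. If $c>0$, then $\psi\leq|G|-c(1-W)$, so $c(1-p_n)\leq\E|G|$.\hfill$\square$

\begin{lemma}\label{split}
If $G\in L^2(P)$ and $\E G=0$, then
\[
\|\Pi G\|+\|\Pi(-G)\|\geq\frac{2\sqrt{\rho_n}}{1+\rho_n}\|G\|.
\]
\end{lemma}
\textbf{Proof.} Let $\|G\|=1$. It suffices to write $G=k_1-k_2$ with $k_j\in\K$ and $\|k_j\|^2\leq(1+\rho_n)^2/(4\rho_n)$, because then
\[
1=\ip{G}{k_1}+\ip{-G}{k_2}\leq\|\Pi G\|\|k_1\|+\|\Pi(-G)\|\|k_2\|.
\]
Since $\E G=0$, we can define
\[
x=\E[(1-W)G_-]-\E[WG_+]=\E[(1-W)G_+]-\E[WG_-].
\]
Suppose first that $x\geq0$, and put
\[
k_1=W(G_++x/p_n)-(1-W)G_-,\qquad k_2=W(G_-+x/p_n)-(1-W)G_+ .
\]
Both functions lie in $\K$, and $k_1-k_2=G$.

Let $S=\{W=0,G<0\}$, $s=P(S)\leq1-p_n$, and $y=\E[G_-;S]$. We have $\E[Wk_1]=y$ and $\Var(G_+\mid W=1)\leq\Var(G\mid W=1)$. Therefore
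\[
\|k_1\|^2\leq\E[G^2;S]+y^2/p_n+p_n\Var(G\mid W=1).
\]
On $S^c$, which contains $\{W=1\}$, the conditional mean of $G$ is $y/(1-s)$. Therefore
\begin{equation}\label{one}
1\geq\E[G^2;S]+y^2/(1-s)+p_n\Var(G\mid W=1).
\end{equation}
The Cauchy--Schwarz inequality gives $y^2\leq s\,\E[G^2;S]$, so \eqref{one} implies $y^2\leq s(1-s)$. Subtracting \eqref{one} from the previous display, we obtain
\[
\|k_1\|^2\leq1+y^2\left(\frac1{p_n}-\frac1{1-s}\right)\leq1+\frac{s(1-p_n-s)}{p_n}\leq\frac{(1+p_n)^2}{4p_n}.
\]
The same argument applied to $-G$ bounds $\|k_2\|^2$.

If $x<0$, interchange $W$ and $1-W$. This changes $x$ to $-x$ and $\K$ to $-\K$, and gives a decomposition with $1-p_n$ in place of $p_n$ in the bound. Since $(1+u)^2/(4u)$ decreases on $(0,1]$, the proof is complete.\hfill$\square$

\medskip
The last lemma converts an admissible direction of perturbation into bounds for limits and intervals.
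\begin{lemma}\label{dir}
Suppose that Condition~\ref{few} holds and $m\to\infty$. Let $\xi=\xi_n$ satisfy $|\xi|\leq C(1+|R|)$, $\ip{\xi}{R}\to s^2$ and $\limsup\|\xi\|\leq s$. Suppose that, for each fixed $\lambda>0$, $h+\lambda\xi\in\K$ for large $n$. Then every valid upper limit has $\liminf m\{\mathrm{med}(U)-\theta\}\geq\za s$. If $s>0$, then for every valid $U$ and $I$, every $t\geq0$ and every $\eta>0$,
\begin{align}
\limsup\Pr\{m(U-\theta)\leq t\}&\leq\Phi(t/s-\za),\label{bU}\\
\liminf\Pr\{\mathrm{dist}(\theta+t/m,I)\leq\eta/m\}&\geq\Phi(z_\alpha-t/s).\label{bI}
\end{align}
\end{lemma}
\textbf{Proof.} Let $s>0$ and $t'\geq0$, and apply Lemma~\ref{two} with $\delta=t'\xi/s^2$. Then $\limsup\|\delta\|\leq t'/s$, and $m(\tau-\theta)\stackrel{p}{\to}t'$ under $\mathcal P_n'$.

If $t'>t$, the event in \eqref{bU} has probability at most $\alpha/2+o(1)$ under $\mathcal P_n'$, by part (b). Apply part (c) and let $t'$ decrease to $t$. If $t'=t$, the complement of the event in \eqref{bI} has probability at most $\alpha+o(1)$ under $\mathcal P_n'$, and part (c) gives \eqref{bI}.

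The bound on the median follows from \eqref{bU} with $t<\za s$. For $s=0$, it follows from Lemma~\ref{two} with $\delta=0$, which gives $\Pr\{m(U-\theta)\leq t\}\leq\alpha/2+o(1)$ for every $t<0$.\hfill$\square$

\section{Proofs of Theorems}

\noindent\textbf{Proof of Theorem~\ref{env}.}
We have $B=R-(t/m)(W-\E W)$, so $|B|\leq C(1+|R|)$. By Lemma~\ref{proj}(a), $\gamma=\|\Pi B\|$.

We first solve the minimization problem. The function $\lambda\mapsto\ip{\Pi(h+\lambda B)}{B}$ is continuous and equals $-t$ at zero. Since $\Pi$ is non-expansive and positively homogeneous, the function is at least $\lambda\gamma^2-\|h\|\|B\|$. It therefore has a positive root $\lambda$. By Lemma~\ref{proj}(a), $\Pi(h+\lambda B)=h+\lambda\psi$ for some $\psi$ of the form \eqref{psi} with mean zero. This solves the two equations.

For any solution, $k^*=h+\lambda\psi$ lies in $\K$ and has $\ip{k^*}{B}=0$. The function $D=\psi-(B-c)$ is an upward modification that vanishes where $k^*\neq0$. Hence
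\begin{equation}\label{dual}
\ip{k}{\psi}\geq\ip{k}{B}\ \text{ for all }k\in\K,\qquad\ip{k^*}{\psi}=0,\qquad\ip{h}{\psi}=-\lambda\|\psi\|^2 .
\end{equation}
Every $k$ in the definition of $d$ thus has $\ip{k-h}{\psi}\geq\lambda\|\psi\|^2$, and so $\|k-h\|\geq\lambda\|\psi\|$. Equality holds at $k^*$, so $d=\lambda\|\psi\|$.

Taking $k=\Pi B$ in \eqref{dual} gives $\|\psi\|\geq\gamma$. The point $h+t\Pi B/\gamma^2$ is feasible, so $d\leq t/\gamma$ and $\lambda\leq t/\gamma^2$. By Lemma~\ref{proj}(b), $c$ is bounded, $|D|\leq|B-c|$, and $|\psi|+|\Pi B|\leq C(1+|R|)$.

\noindent\textbf{Proof of Part (i).} Fix $\eta\in(0,1)$ and let $\delta=(1-\eta)\lambda\psi+2\eta t\,\Pi B/\gamma^2$. Then
\[
h+\delta=\eta h+(1-\eta)k^*+2\eta t\,\Pi B/\gamma^2\in\K .
\]
Moreover, $\ip{h+\delta}{W}\geq\eta m$, $\ip{h+\delta}{B}=\eta t$, and $\|\delta\|\leq d+2\eta t/\gamma$. By Lemma~\ref{two}(a), $\sqrt N\tau_W(\tau-b)=\eta t+o_p(1)$ under $\mathcal P_n'$, so $H_0$ holds with probability tending to one. Parts (b) and (c) of that lemma bound the power by $\Phi(d+2\eta t/\gamma-\za)+o(1)$. Now let $\eta\to0$.

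\noindent\textbf{Proof of Part (ii).} If $\eta_n\to0$ slowly enough, the first two requirements for rejection hold with probability tending to one under $\mathcal P_n$. By \eqref{dual}, $\ip{h}{\psi}=-d\|\psi\|$, and $\liminf\|\psi\|^2>\epsilon$. Lemma~\ref{clt} gives the stated power.

For validity, take a regular sequence with $\tau\geq b$. Condition~\ref{reg} and $\tau_A=0$ imply that all the values $A_i(z)$ lie within $o(\sqrt n)$ of each other. Up to a constant, $B=A+(\tau-b)W$. Along a subsequence on which $(\tau-b)/\sqrt n$ is bounded away from zero, the first two requirements are eventually incompatible, so the test never rejects.

Otherwise we may assume $\tau-b=o(\sqrt n)$. Let $D^*$ be $D$ clipped at $\pm(\eta_n\sqrt n+|c|)$, and put $Q=B-c+D^*$. When the test rejects, $Q$ and $\psi$ agree on all observations. By \eqref{key}, $\tau_Q=(\tau-b)\tau_W+\tau_{D^*}\geq0$. The deviations of $Q$ are $o(\sqrt n)$, so Lemma~\ref{design} applies.\hfill$\square$

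\medskip\noindent\textbf{Proof of Theorem~\ref{sharp}.}

\noindent\textbf{Proof of Part (i).} Pass to a subsequence that attains the relevant limit inferior and on which $\|\Pi(\pm R)\|\to s_\pm$. Then $s_\pm\leq1$, and $s_++s_-\geq2\kappa$ by Lemma~\ref{split}. By Lemma~\ref{proj}, the direction $\xi=\Pi R$ satisfies the assumptions of Lemma~\ref{dir} with $s=s_+$. After the sign of $Y$ is changed, $\Pi(-R)$ does so with $s=s_-$. Hence $w(L,U)\geq\za(s_++s_-)\geq2\za\kappa$.

Because $I$ is an interval,
\[
\min(m|I|,T)+2\eta\geq\int_{-T/2}^{T/2}1\{\mathrm{dist}(\theta+t/m,I)\leq\eta/m\}\,dt .
\]
Take expectations, apply Fatou's lemma and \eqref{bI} on each half-line, and let $\eta\to0$. Since $s_\pm\leq1$, we obtain
\[
\liminf\mathbb{E}\min(m|I|,T)\geq(s_++s_-)\int_0^{T/2}\Phi(z_\alpha-x)\,dx\geq2\kappa\int_0^{T/2}\Phi(z_\alpha-x)\,dx .
\]
Now let $T\to\infty$.

\noindent\textbf{Proof of Part (ii).} Relabeling $(Z,W)$ as $(1-Z,1-W)$ interchanges always-takers and never-takers and changes the sign of $\tau$. We may therefore assume $p\leq1/2$. Let $u=(1-p^2)^{-1/2}$. A unit is a complier with probability $q$, and then both of its outcomes equal $u$. Otherwise it is an always-taker with outcome $0$, a never-taker with outcome $0$, or a never-taker with outcome $2u$, with probabilities $p$, $(1-p)/2$ and $(1-p)/2$. Then $\theta=0$, $\Var(Y)\to1$, and Condition~\ref{few} holds. Define
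\[
D^+=-2u\,1\{W=0,Y=2u\},\qquad D^-=\frac{2u(1-p)}{1+p}\,1\{W=0,Y=0\}.
\]
Both $D^+$ and $-D^-$ are bounded upward modifications, and both vanish on the compliers of $\mathcal P_n$.

Fix $0<\epsilon<4\kappa^2$. Let $U$ be the limit \eqref{UD} computed from $Y+D^+$, and let $-L$ be the same limit computed from $-Y-D^-$. The event $U<\tau$ implies that the inequality in \eqref{UD} fails at $b=\tau$. By \eqref{key} and Lemma~\ref{design} with $Q=A+D^+$, $U$ is valid along every regular sequence. The same holds for $L$.

Under $\mathcal P_n$, the variable $Y+D^+$ is zero for all non-compliers, so its variance tends to zero. The variable $Y+D^-$ takes the values $0$ and $2u$ with limiting probabilities $p$ and $(1-p)/2$. On the remaining non-compliers it equals the weighted mean of these two values. Hence
\[
\Var(Y+D^-)\to4u^2\,\frac{p(1-p)/2}{(1+p)/2}=\frac{4p}{(1+p)^2}=4\kappa^2 .
\]
Lemma~\ref{clt} gives $mU\stackrel{p}{\to}\za\sqrt\epsilon$ and $-mL\stackrel{d}{\to}\mathcal N(2\kappa\za,4\kappa^2)$. Thus $w(L,U)=\za(2\kappa+\sqrt\epsilon)$.

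For mean length, compute $U$ and $L$ with $z_\alpha$ in place of $\za$. Following \cite{pratt}, let $I=[\min(L,\theta),\max(U,\theta)]$, where $\theta$ is treated as a given constant. In a fixed population only one endpoint can fail, according to the sign of $\tau-\theta$, so $I$ is valid. Its length is $(U-\theta)_++(\theta-L)_+$, which gives $\ell(I)=z_\alpha\sqrt\epsilon+2\kappa e_\alpha$. Since $\epsilon$ is arbitrary, both bounds are infima.

\noindent\textbf{Proof of Part (iii).} Let $k=WR_+-(1-W)R_-$ and $\xi=k-\E k$. Then $\ip{\xi}{R}=\|k\|^2$ and $\|\xi\|\leq\|k\|$. Condition~\ref{overlap} gives $|h|\geq c_0m\to\infty$, while $\E k$ is bounded. Hence $h+\lambda\xi\in\K$ for large $n$, and Lemma~\ref{dir} applies with $s_+=\lim\|k\|$.

The same construction for $-R$ gives $s_-$ with $s_+^2+s_-^2=1$, so $s_++s_-\geq1$. The proof of part (i) now gives both bounds with the constant $1/2$.

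For sharpness, use the Pareto example of Section~\ref{sec:ex} and Theorem~\ref{proc}, whose proof does not use the present theorem. There $w(\widehat L,\widehat U)=\za(1+\sqrt{2\beta-1})$. The proof of Theorem~\ref{proc} also applies with one-sided level $\alpha$, so the construction of $I$ in part (ii) gives $\ell(I)=e_\alpha(1+\sqrt{2\beta-1})$. Let $\beta$ decrease to $1/2$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{proc}.}

\noindent\textbf{Proof of Part (i).} Take a regular sequence. The event $\widehat U<\tau$ is unchanged if the outcomes are shifted or multiplied by a positive constant. We may therefore assume $\overline A(1)=\overline A(0)=0$ and $N\mathbb{V}_A^+=1$. Condition~\ref{reg}(3) is scale free and $\mathbb{V}_A\leq\mathbb{V}_A^+$, so $\max_{i,z}|A_i(z)|=o(\sqrt n)$. Also $\mathbb{S}^2_{A(z)}=O(1)$, and $NV_A\stackrel{p}{\to}1$ by Lemma~\ref{design}. Put $\mu=\sqrt N\tau_W$, so that $\widehat m=\mu+O_p(1)$.

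The event $U_{FAR}<\tau$ implies $\htau_A<-\za\sqrt{V_A}$. If $\mu$ is bounded, the FAR branch is used with probability tending to one, and Lemma~\ref{design} gives the result. We may thus assume $\mu\to\infty$.

\emph{Step 1: the winsorization level.} We have $\Delta=\htau_{Wald}-\tau=\htau_A/\htau_W=o_p(1)$, and $\widehat A_i=A_i-\Delta W_i-x$ with $x=o_p(1)$. Hence $NV_{\widehat A}\stackrel{p}{\to}1$ and
\[
\widehat D_i=W_i(-M_1-A_i)_+-(1-W_i)(A_i-M_0)_+,
\]
where $M_1=\widehat M-\Delta-x$ and $M_0=\widehat M+x$. Both levels equal $a_n\mu\{1+o_p(1)\}$. Choose $\eta_n\to0$ such that, with probability tending to one, both lie in $[M^-,M^+]$, where $M^\pm=(1\pm\eta_n)a_n\mu$. We work on this event.

Let $D=D_{M^+}(W,A)$, which is a non-random upward modification. Let $J^1_s=W1\{A<-s\}$ and $J^0_s=-(1-W)1\{A>s\}$. Then
\[
\widehat D-D=\sum_{j=0,1}\int_{M_j}^{M^+}J^j_s\,ds,\qquad|\widehat D_i-D_i|\leq3\eta_n|A_i|\ \text{ for large }n.
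\]
Each $J=J^j_s$ is an upward modification with $|J|\leq|A|/s$. Hence $\tau_J\geq0$ and $N\mathbb{V}_J\leq C/s^2$. It follows that
\begin{equation}\label{level}
\sqrt N(\htau_{\widehat D}-\htau_D)\geq-\sum_{j=0,1}\int_{M^-}^{M^+}\sqrt N\,\bigl|\htau_{J^j_s}-\tau_{J^j_s}\bigr|\,ds=o_p(1),
\end{equation}
because each integral has expectation at most $C\log(M^+/M^-)\to0$.

\emph{Step 2: the weight.} Define the non-random number
\[
\omega=\left[\min\{1,(\mu/a_n-1)_+\}-a_n^{-1/2}\right]_+ .
\]
With probability tending to one, $0\leq\widehat\omega-\omega\leq2a_n^{-1/2}$, and we work on this event too. Since $\tau_D\geq0$ and $|D|\leq|A|$, we have $\sqrt N\htau_D\geq-O_p(1)$. Together with \eqref{level}, this gives $\widehat\omega\sqrt N\htau_{\widehat D}\geq\omega\sqrt N\htau_D-o_p(1)$.

\emph{Step 3: the two branches.} Let $Q=A+\omega D$. Then $|Q|\leq|A|$ and $\tau_Q\geq0$. Uniformly in $i$, $|\widehat A_i+\widehat\omega\widehat D_i-Q_i|\leq o_p(1)(1+|A_i|)$. By the seminorm property, $\sqrt{NV_{\widehat A+\widehat\omega\widehat D}}=\sqrt{NV_Q}+o_p(1)$. On the event $\widehat m>a_n$, we conclude that
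\[
\widehat m(\widehat U-\tau)\geq\sqrt N\htau_Q+\za\sqrt{\max(NV_Q,\epsilon)}-o_p(1).
\]
On the event $\widehat m\leq a_n$, we have $\widehat\omega=0$, which forces $\omega=0$ and $Q=A$. In both branches, $\widehat U<\tau$ therefore implies
\[
\sqrt N\htau_Q+\za\sqrt{\max(NV_Q,\epsilon)}<o_p(1),
\]
with the same non-random $Q$. Lemma~\ref{design} completes the proof.

\noindent\textbf{Proof of Part (ii).} By Lemma~\ref{clt}, $\widehat m/m\stackrel{p}{\to}1$, so $\widehat\omega=1$ with probability tending to one. Repeat Step 1 under $\mathcal P_n$, with $(R,\theta,m)$ in place of $(A,\tau,\mu)$. For $J=J_s^j$, the variable $\sqrt N\htau_J$ has variance at most $C/s^2$ and mean
\[
0\leq\ip{h}{J}\leq\E[|h|R^2]/s^2\leq Cm/s^2 .
\]
The integral of this mean over $[M^-,\infty)$ is $O(1/a_n)$. Hence $\sqrt N(\htau_{\widehat D}-\htau_D)=o_p(1)$ and $\ip{h}{D}\to0$. With $Q=R+D$, the calculation in Step 3 gives
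\[
m(\widehat U-\theta)=\sqrt N\htau_Q+\za\sqrt{\max(NV_Q,\epsilon)}+o_p(1).
\]
We have $|Q|\leq|R|$, $|\E Q|\leq\|R\|^2/M^+\to0$, and $\|D-D_{a_nm}(W,R)\|\leq\eta_n\|R\|$. Therefore $\Var(Q)\to s_U^2\leq1$, and Lemma~\ref{clt} gives the limit law.

\noindent\textbf{Proof of Part (iii).} Let $S=\{(2W-1)R\geq-m/a_n\}$. The functions $R+D_{a_nm}(W,R)$ and $R1_S$ agree on $S$. On $S^c$ they differ by $\min(|R|,a_nm)$ in absolute value. Their squared distance is therefore at most
\[
\E[R^2;\ m/a_n<|R|\leq a_n^2m]+(a_nm)^2P(|R|>a_n^2m)\leq o(1)+\|R\|^2/a_n^2\to0 .
\]
Thus $\|R1_S\|\to s_U$. With \eqref{gap}, this gives the formula for $s_U^2$.

Put $\xi=R1_S-\E[R1_S]$. Then $\ip{\xi}{R}\to s_U^2$ and $\limsup\|\xi\|\leq s_U$. Moreover, $(2W-1)\xi\geq-m/a_n-\|R\|=-o(m)$, while $(2W-1)h\geq c_0m$ by Condition~\ref{overlap}. Hence $h+\lambda\xi\in\K$ for each fixed $\lambda>0$ and large $n$. The bound is now \eqref{bU}. By part (ii), $\widehat U$ attains it when $s_U^2\geq\epsilon$.\hfill$\square$

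\end{document}
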